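# A short proof of a corrected limit theorem for monitoring SCAD penalized linear models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ratnasingam and Ning (2021) state that the weighted cumulative sum of SCAD residuals converges, when there is no change, to a functional of a Wiener process with one coordinate per selected variable. We show that this is false as printed, and we give a short proof of the corrected statement, in which the process is one-dimensional. Besides their assumptions, we require a rate for the tuning parameter, an eigenvalue condition on the variables searched, an exact or asymptotic intercept, and stable regressors. Examples show that none of these four conditions can be omitted. The errors are independent and identically distributed with finite variance, and the number of active variables may grow. One continuity argument treats the open- and closed-ended procedures together.

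**KEYWORDS** Sequential monitoring; CUSUM; SCAD; Skorokhod embedding

## 1. INTRODUCTION

A monitoring procedure compares incoming observations with a model fitted to a stable historical sample and raises an alarm when they disagree. This formulation is due to Chu, Stinchcombe, and White (1996). Horváth et al. (2004) found the null limit of the weighted cumulative sum (CUSUM) of least squares residuals in a model of fixed dimension with an intercept. Horváth, Kokoszka, and Steinebach (2007) considered a finite horizon.

Two methods of proof are standard. Horváth et al. (2004) and Fremdt (2015) use Wiener approximations with a polynomial rate, which require more than two moments. Kirch and Tadjuidje Kamgaing (2015), Kirch and Weber (2018), and Kirch and Stoehr (2019) use a functional central limit theorem in the middle of the monitoring period and a Hájek–Rényi inequality at each end. The second method is the simplest earlier one that we know, and it also allows dependent errors.

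When there are many explanatory variables, least squares is usually replaced by a penalized fit. Fan and Li (2001) introduced the smoothly clipped absolute deviation (SCAD) penalty, and Kim, Choi, and Oh (2008) proved its oracle property in high dimensions. Ciuperca (2015) monitored adaptive LASSO residuals. Ratnasingam and Ning (2021), hereafter RN, did the same for SCAD. Their proof quotes the oracle property, expands the optimality conditions, and then invokes the theorem of Horváth et al. (2004).

**The main result of RN, their Theorem 3.1, cannot be proved as printed, because it is false.** Its Wiener process has the wrong dimension whenever more than one variable is selected, and its assumptions are insufficient even with the dimension corrected. In this article we prove the one-dimensional version under the assumptions of RN and the additional conditions B1–B4 below. We keep both horizons, the whole range of the control parameter, their moment condition, and their growth condition on the number of active variables.

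The simplification is to regard the weighted Wiener path as a function of both time and clock speed. This function is continuous on a compact rectangle that includes the times $0$ and $\infty$. Skorokhod's embedding only perturbs the clock speed, so uniform continuity handles the whole monitoring period at once. This replaces the functional central limit theorem, the two Hájek–Rényi inequalities, and the division into three time ranges. The oracle property is proved directly from one inequality.

Embedding is a textbook route to Donsker's theorem (Breiman 1968), and invariance principles on the half-line under two moments go back to Müller (1968) and Robbins and Siegmund (1970). We therefore claim only a short derivation of Lemma A.2, not its conclusion. Lemma A.1 adapts the comparison with the oracle estimator made by Kim, Choi, and Oh (2008). The one-dimensional limit and the time change that identifies it are those of Horváth et al. (2004).

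Section 2 gives the model and the estimator. Section 3 states the corrected theorems, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2. SCAD PENALIZED REGRESSION

The historical sample satisfies

$$Y=X\beta_0+\mathcal E, \tag{2.1}$$

where $X$ is a nonrandom $m\times p$ matrix with rows $x_i^\top$ and columns $X_j$. The nonzero coordinates of $\beta_0$ form the set $\mathcal A=\{1,\dots,q\}$, with $q\ge1$. The design, $p$, $q$, and $\beta_0$ may depend on $m$, but the error distribution does not.

Let $X^{(1)}$ consist of the first $q$ columns of $X$. Write $x_i^{(1)}$ for the first $q$ coordinates of $x_i$, and $\bar x^{(1)}$ for their average over $i\le m$. Let $\Pi$ be the orthogonal projection onto the column space of $X^{(1)}$, let $\mathbf 1=(1,\dots,1)^\top$, and let $\|\cdot\|$ be the Euclidean norm.

Fix $a>2$. For $\lambda>0$, the SCAD penalty is

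$$p_\lambda(b)=\begin{cases}\lambda|b|,&|b|\le\lambda,\\ (2a\lambda|b|-b^2-\lambda^2)/[2(a-1)],&\lambda<|b|<a\lambda,\\ (a+1)\lambda^2/2,&|b|\ge a\lambda.\end{cases}$$

It is nondecreasing and concave in $|b|$. The estimator $\hat\beta$ is computed from the historical sample by minimizing

$$Q(\beta)=\frac1{2m}\|Y-X\beta\|^2+\sum_{j=1}^p p_{\lambda_m}(\beta_j). \tag{2.2}$$

RN print the criterion without the factor $1/(2m)$, but the oracle results they use concern the scaling (2.2). Remark A.2 treats the unscaled criterion.

The assumptions of their Theorem 3.1 are as follows, where the $M_i$ are positive constants.

**A1.** The errors $\mathcal E_1,\mathcal E_2,\dots$ are independent and identically distributed (i.i.d.) with mean $0$, variance $\sigma^2>0$, and $E|\mathcal E_1|^\rho<\infty$ for some $\rho\ge2$.

**A2.** $\|X_j\|^2\le M_1m$ for every $j$.

**A3.** The eigenvalues of $X^{(1)\top}X^{(1)}/m$ are at least $M_2$.

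**A4.** $q=O(m^{c_1})$, where $0<c_1<1$.

**A5.** $\min_{j\le q}|\beta_{0j}|\ge M_3m^{-(1-c_2)/2}$, where $c_1<c_2\le1$.

We add three conditions on the historical fit. A fourth, on the monitoring period, appears in Section 3.

**B1.** The tuning parameter is nonrandom, $\lambda_m=o(m^{-(1-c_2)/2})$, and $p-q=o((\sqrt m\lambda_m)^\rho)$.

**B2.** With probability tending to one, $\hat\beta$ minimizes $Q$ among the vectors supported on some set $\mathbb G\supseteq\mathcal A$ for which the eigenvalues of $X_{\mathbb G}^\top X_{\mathbb G}/m$ are at least $M_4$. Here $X_{\mathbb G}=(X_j)_{j\in\mathbb G}$, and $\mathbb G$ may be random.

**B3.** $\|\mathbf 1-\Pi\mathbf 1\|^2=o(m)$.

**Remark 2.1.** Condition B2 holds for the global minimizer under the eigenvalue assumption A6 of RN, with $\mathbb G=\{1,\dots,p\}$. It also covers the subsets proposed for $p>m$ in their Remark 2.1. If one grants that the global minimizer selects $\mathcal A$ consistently, as RN do, then B2 holds with $\mathbb G=\mathcal A$ and the bound on $p$ in B1 is not needed.

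Condition B3 holds whenever the active variables include an intercept. An intercept is a hypothesis of the theorem of Horváth et al. (2004) on which RN rely.

## 3. SEQUENTIAL CHANGE-POINT PROBLEM

For $i>m$ we observe $Y_i=x_i^\top\beta_i+\mathcal E_i$. These regressors may be fixed or random, and they are independent of all the errors. Under $H_0$ the coefficient vector remains $\beta_0$. Under $H_1$ it changes to a vector $\beta_1\ne\beta_0$ after observation $m+k^*$, where $k^*$ is smaller than the horizon $T_m$.

Let $\hat{\mathcal E}_i=Y_i-x_i^\top\hat\beta$, and let $l$ be the number of nonzero coordinates of $\hat\beta$. For $0\le\gamma<1/2$, define

$$\hat\sigma_m^2=\frac1{m-l}\sum_{i=1}^m\hat{\mathcal E}_i^2,\qquad \Gamma(m,k)=\frac1{\hat\sigma_m}\Big|\sum_{i=m+1}^{m+k}\hat{\mathcal E}_i\Big|,$$

$$g(m,k,\gamma)=\sqrt m\Big(1+\frac km\Big)\Big(\frac k{m+k}\Big)^\gamma,\qquad \Omega=\sup_{1\le k\le T_m}\frac{\Gamma(m,k)}{g(m,k,\gamma)}. \tag{3.1}$$

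The last condition asks that the active regressors keep approximately their historical mean.

**B4.** There are nonrandom vectors $\mu_m$ with $\|\bar x^{(1)}-\mu_m\|\to0$ such that

$$R_m(u)=\sup_{1\le k\le T_m}\frac{\big|\sum_{i=m+1}^{m+k}(x_i^{(1)}-\mu_m)^\top u\big|}{g(m,k,\gamma)}$$

satisfies $\sup_{\|u\|\le1}P\big(R_m(u)>\epsilon\sqrt{m/q}\big)\to0$ for every $\epsilon>0$.

**Remark 3.1.** As checked in the Appendix, B4 holds in each of the following cases.

(a) The number $q$ is fixed, and the active regressors form one nonrandom sequence with $\sum_{i\le n}(x_i^{(1)}-\mu)=o(n^{1-\gamma})$ for some $\mu$.

(b) Assumption A4 holds, and the $x_i^{(1)}$, $i>m$, are independent with mean $\mu_m$, where $\|\bar x^{(1)}-\mu_m\|\to0$. The eigenvalues of their covariance matrices are at most a constant $K$.

### 3.1. Open-Ended Procedure

Here $T_m=\infty$, and an alarm is raised at the first $k$ for which $\Gamma(m,k)\ge c\,g(m,k,\gamma)$. We set $N=\infty$ and $t_N=1$.

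### 3.2. Closed-Ended Procedure

Here the same rule is applied for $k\le T_m$, where $T_m/m\to N\in(0,\infty)$. We set $t_N=N/(N+1)$. The following results cover both procedures.

**Theorem 3.1.** *Suppose that A1–A5, B1–B4, and $H_0$ hold. Then, for either procedure and every real $c$,*

$$\lim_{m\to\infty}P(\Omega\le c)=F(c):=P\Big(\sup_{0<t\le t_N}\frac{|W(t)|}{t^\gamma}\le c\Big), \tag{3.2}$$

*where $W$ is a one-dimensional standard Wiener process. The function $F$ is continuous.*

Choosing $c$ with $F(c)=1-\alpha$ therefore gives asymptotic false alarm probability $\alpha$. RN state (3.2) with the maximum norm of an $l$-dimensional Wiener process, that is, with $F(c)^l$ in place of $F(c)$.

Their Theorem 3.2 asserts that $\Omega\to\infty$ under every alternative. This also needs a correction.

**Theorem 3.2.** *Suppose that A1–A5, B1–B4, and $H_1$ hold. Then $\Omega\to\infty$ in probability if and only if*

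$$\Delta_m=\sup_{k^*<k\le T_m}\frac{\big|\sum_{i=m+k^*+1}^{m+k}x_i^\top(\beta_1-\beta_0)\big|}{g(m,k,\gamma)}\to\infty\quad\text{in probability}.$$

## 4. COUNTEREXAMPLES

In this section the errors are standard normal, $\hat\beta$ is a global minimizer, and $\lambda_m=m^{-1/4}$ unless stated otherwise. Every example satisfies A1–A5 with $c_1=1/2$ and $c_2=1$. The examples apply to both scalings of the criterion: when $p=q$, the proof of Lemma A.1 remains valid if the penalty is multiplied by any factor in $(0,1]$.

### 4.1. The Published Statements

Take $x_i=(1,(-1)^i)^\top$ and $\beta_0=(1,1)^\top$. The eigenvalues of $X^\top X/m$ lie within $1/m$ of one. Conditions B1–B3 hold, and B4 follows from Remark 3.1(a) with $\mu=(1,0)^\top$.

By Lemma A.1, $l=2$ with probability tending to one. The critical value of RN then solves $F(c)^2=1-\alpha$, and their theorem asserts that $P(\Omega\le c)\to1-\alpha$. Theorem 3.1 gives instead

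$$P(\Omega\le c)\to\sqrt{1-\alpha}.$$

The published statement thus fails for both procedures, every $\gamma$, and every $\alpha\in(0,1)$. At nominal level $0.05$, the limiting level is about $0.0253$.

In the same model, take $\beta_1=(1,2)^\top$. Then $\Delta_m\le m^{\gamma-1/2}\to0$, so their Theorem 3.2 also fails. It is well known that residual CUSUMs can miss changes orthogonal to the mean regressor; see Fremdt (2015).

### 4.2. The Additional Conditions

In each example below, three of B1–B4 hold and (3.2) fails. We write $Z$ for a standard normal variable.

*Without B1.* Take $x_i=1$, $\beta_0=1$, and $\lambda_m=m^2$. When $2|\bar Y|<m$, the value $b=0$ is better than every $0<|b|\le m^2$ because of the penalty, and better than every $|b|>m^2$ because of the squared error. Hence $\hat\beta=0$ with probability tending to one. The residuals are then $1+\mathcal E_i$, and $\Omega\to\infty$.

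*Without B2.* Take $\beta_0=(1,0)^\top$, with $x_i=(1,1)^\top$ for $i\le m$ and $x_i=(1,0)^\top$ for $i>m$. The historical fit depends only on the sum of the coefficients, and the penalty is subadditive. Lemma A.1 for one regressor therefore shows that $(0,\bar Y)^\top$ is a global minimizer with probability tending to one. Its monitoring residuals are $1+\mathcal E_i$, so $\Omega\to\infty$.

*Without B3.* Take $x_i=(-1)^i$, $\beta_0=1$, $\gamma=0$, and $T_m=\infty$. Here $\mu_m=0$, so $Z_m=0$ in (A.3). By Lemma A.2, $\Omega$ converges in distribution to $\sup_{s>0}|V(s)|/(1+s)$, the supremum of the absolute value of a Brownian bridge. Its tail is at most $2e^{-2c^2}$. For large $c$, this is smaller than $P(|Z|>c)\le1-F(c)$.

*Without B4.* Take $x_i=(1,d_i)^\top$, where $d_1=0$ and $d_i=(-1)^j$ for $2^j<i\le2^{j+1}$. Let $\beta_0=(1,1)^\top$, $\gamma=0$, and $T_m=m$. Along $m=2^J$, the historical $d_i$ have mean $-(-1)^J/3+o(1)$ and variance $8/9+o(1)$, while all monitored $d_i$ equal $(-1)^J$. The sum of the $m$ monitored least squares residuals is centered normal with variance

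$$m\Big(1+1+\frac{(4/3)^2}{8/9}+o(1)\Big)=(4+o(1))m.$$

Since $g(m,m,0)=2\sqrt m$, we obtain $P(\Omega>c)\ge P(|Z|>c)+o(1)$ along this subsequence. The reflection principle gives $1-F(c)\le2P(|Z|>\sqrt2\,c)$, which is smaller for large $c$.

## 5. CONCLUSION

Under A1–A5 and B1–B4, the null limit of the SCAD residual CUSUM does not depend on the number of selected variables. Critical values should therefore come from a one-dimensional Wiener process. The proof consists of one inequality for the estimator, one identity for the residuals, and uniform continuity on a compact set. It does not cover dependent errors or a tuning parameter chosen by cross-validation.

## APPENDIX: PROOFS OF THEOREMS

Besides the law of large numbers and the central limit theorem, the proofs of the theorems use three textbook facts.

**F1. Skorokhod embedding** (Kallenberg 2002, Theorem 14.1). Let $S_k$ be the partial sums of i.i.d. variables with mean $0$ and variance $1$. Some probability space carries a Wiener process $V$ and times $0=\tau_0\le\tau_1\le\cdots$, with i.i.d. increments of mean $1$, such that the sequence $(V(\tau_k))$ has the law of $(S_k)$.

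**F2. Growth of Wiener paths** (Kallenberg 2002, Chapter 13). For $0\le\gamma<1/2$, almost surely $V(s)=o(s^\gamma)$ as $s\downarrow0$ and $V(s)=o(s)$ as $s\to\infty$.

**F3. Moment bound.** Under A1 there is a constant $C$ such that $E|w^\top\mathcal E|^\rho\le C\|w\|^\rho$ for all $m$ and all $w\in\mathbb R^m$. For $\rho=2$ this is the variance formula. In general it follows from the Marcinkiewicz–Zygmund and Minkowski inequalities (Chow and Teicher 1997, Section 10.3).

Let $\tilde\beta$ be the least squares estimator on $\mathcal A$, extended by zeros. Its estimation error on $\mathcal A$ is $\delta=(X^{(1)\top}X^{(1)})^{-1}X^{(1)\top}\mathcal E$. By A3, for every nonrandom $u$,

$$E(u^\top\delta)^2\le\frac{\sigma^2\|u\|^2}{M_2m},\qquad\text{and hence}\qquad\|\delta\|=O_p\big(\sqrt{q/m}\big). \tag{A.1}$$

**Lemma A.1.** *Under A1–A5, B1, and B2, $P(\hat\beta=\tilde\beta,\ l=q)\to1$.*

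*Proof.* Write $\lambda=\lambda_m$ and $\eta_j=X_j^\top(I-\Pi)\mathcal E/m$, so that $\eta_j=0$ for $j\le q$. By F3, A2, and B1,

$$E\max_j|\eta_j/\lambda|^\rho=O\big((p-q)(\sqrt m\lambda)^{-\rho}\big)\to0.$$

By (A.1), A4, A5, and B1, $\min_{j\le q}|\tilde\beta_j|/\lambda\to\infty$ in probability. We may therefore work on the event in B2 and assume that

$$\max_j|\eta_j|<\lambda\min(1,M_4/2),\qquad \min_{j\le q}|\tilde\beta_j|>\lambda\big(a+\sqrt{(a+1)/M_4}\big).$$

Put $v=\hat\beta-\tilde\beta$. Both estimators are supported on $\mathbb G$, so expanding the square gives

$$0\ge Q(\hat\beta)-Q(\tilde\beta)\ge\sum_{j\in\mathbb G}\Big[\frac{M_4}2v_j^2-\eta_jv_j+p_\lambda(\hat\beta_j)-p_\lambda(\tilde\beta_j)\Big].$$

Every bracket with $v_j\ne0$ is positive:

- If $j>q$, then $\tilde\beta_j=0$. The term $|\eta_jv_j|$ is smaller than $p_\lambda(v_j)$ when $|v_j|\le\lambda$, and smaller than $M_4v_j^2/2$ otherwise.
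- If $j\le q$ and $|\hat\beta_j|\ge a\lambda$, then $p_\lambda(\hat\beta_j)=p_\lambda(\tilde\beta_j)$.
- If $j\le q$ and $|\hat\beta_j|<a\lambda$, then $M_4v_j^2/2>(a+1)\lambda^2/2=p_\lambda(\tilde\beta_j)$.

Hence $v=0$, and so $l=q$. □

Put $h(s)=s^\gamma(1+s)^{1-\gamma}$. Then $g(m,k,\gamma)=\sqrt m\,h(k/m)$ and $h(s)\ge\max(s^\gamma,s)$.

**Lemma A.2.** *Let $S_k$ be as in F1. Let $Z_m$ be independent of $(S_k)$ and converge in distribution to $\zeta$. If $T_m/m\to N\in(0,\infty]$, then*

$$\sup_{1\le k\le T_m}\frac{|S_k-kZ_m/\sqrt m|}{g(m,k,\gamma)}\ \xrightarrow{d}\ L(\zeta),\qquad L(z)=\sup_{0<s<N}\frac{|V(s)-sz|}{h(s)},$$

*where $V$ is a Wiener process independent of $\zeta$.*

*Proof.* Take $S_k=V(\tau_k)$. By applying quantile functions to one independent uniform variable, we may also assume that $Z_m\to\zeta$ almost surely. By F2, the function

$$G(s,r)=V(rs)/h(s),\qquad G(0,r)=G(\infty,r)=0,$$

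is almost surely continuous on the compact set $[0,\infty]\times[1/2,2]$. Therefore

$$\omega(\epsilon)=\sup_{s,\ |r-1|\le\epsilon}|G(s,r)-G(s,1)|\to0\quad\text{almost surely as }\epsilon\downarrow0.$$

Define $\omega_m(\epsilon)$ in the same way from the Wiener process $V(m\,\cdot)/\sqrt m$. It has the same law as $\omega(\epsilon)$.

By the strong law, the set $J_\epsilon=\{k:|\tau_k/k-1|>\epsilon\}$ is almost surely finite, and it does not depend on $m$. For $k\notin J_\epsilon$ take $s=k/m$ and $r=\tau_k/k$. For $k\in J_\epsilon$ use $g(m,k,\gamma)\ge m^{1/2-\gamma}$. This gives

$$\sup_{k\ge1}\frac{|V(\tau_k)-V(k)|}{g(m,k,\gamma)}\le\omega_m(\epsilon)+m^{\gamma-1/2}\sum_{k\in J_\epsilon}|V(\tau_k)-V(k)|. \tag{A.2}$$

Letting $m\to\infty$ and then $\epsilon\downarrow0$ shows that the left side is $o_p(1)$.

We may thus replace $S_k$ by $V(k)$. By scaling and independence, the resulting statistic has the law of

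$$\sup_{1\le k\le T_m}|G(k/m,1)-Z_mf(k/m)|,\qquad f(s)=\frac s{h(s)}=\Big(\frac s{1+s}\Big)^{1-\gamma}.$$

Both $G(\cdot,1)$ and $f$ are continuous on $[0,\infty]$. The grid has mesh $1/m$, $T_m/m\to N$, and $Z_m\to\zeta$. Hence this supremum tends to $L(\zeta)$ almost surely. □

**Proof of Theorem 3.1.** By Lemma A.1, we may replace $\hat\beta$ by $\tilde\beta$ and $l$ by $q$. Since $E\|\Pi\mathcal E\|^2=q\sigma^2=o(m)$,

$$\hat\sigma_m^2=\frac{\|\mathcal E\|^2-\|\Pi\mathcal E\|^2}{m-q}\to\sigma^2\quad\text{in probability}.$$

Set $S_k=\sigma^{-1}\sum_{i=m+1}^{m+k}\mathcal E_i$ and $Z_m=\sqrt m\,\mu_m^\top\delta/\sigma$. The sequence $(S_k)$ is independent of $Z_m$, and its law does not depend on $m$. Under $H_0$,

$$\sum_{i=m+1}^{m+k}\hat{\mathcal E}_i=\sigma\Big(S_k-\frac{kZ_m}{\sqrt m}\Big)-\sum_{i=m+1}^{m+k}(x_i^{(1)}-\mu_m)^\top\delta. \tag{A.3}$$

The last sum changes $\hat\sigma_m\Omega$ by at most $R_m(\delta)$. Because $\delta$ is independent of the regressors, for all $K,\epsilon>0$,

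$$P(R_m(\delta)>\epsilon)\le P\big(\|\delta\|>K\sqrt{q/m}\big)+\sup_{\|u\|\le1}P\big(R_m(u)>(\epsilon/K)\sqrt{m/q}\big).$$

Thus $R_m(\delta)=o_p(1)$, by (A.1) and B4.

Next, $X^{(1)}\delta=\Pi\mathcal E$ gives

$$\sigma Z_m=\frac{\mathbf 1^\top\mathcal E}{\sqrt m}-\frac{(\mathbf 1-\Pi\mathbf 1)^\top\mathcal E}{\sqrt m}+\sqrt m\,(\mu_m-\bar x^{(1)})^\top\delta. \tag{A.4}$$

The second term tends to zero in mean square by B3. So does the third, by (A.1) and B4. Hence $Z_m\xrightarrow{d}Z\sim N(0,1)$, and Lemma A.2 yields $\Omega\xrightarrow{d}L(Z)$.

To identify the limit, put $t=s/(1+s)$ and $W(t)=(V(s)-sZ)/(1+s)$. This is a continuous centered Gaussian process, and its covariance for $s\le s'$ is

$$\frac{s+ss'}{(1+s)(1+s')}=t.$$

So $W$ is a Wiener process. Since $h(s)=(1+s)t^\gamma$, the variable $L(Z)$ has distribution function $F$.

It remains to show that $F$ is continuous. Fix the path $V$. The maximum $L(z)=\max_{s\in[0,N]}|G(s,1)-zf(s)|$ is attained at some $s\in(0,N]$, where $f(s)>0$. Hence $L(z')>L(z)$ for all $z'$ on one side of $z$, so $L$ takes no value three times. As $Z$ has a density and is independent of $V$, we have $P(L(Z)=c)=0$ for every $c$. This proves (3.2). □

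**Proof of Theorem 3.2.** Let $\Omega_0$ be the statistic computed from the same errors and regressors with no change. The triangle inequality gives

$$\Delta_m-\hat\sigma_m\Omega_0\le\hat\sigma_m\Omega\le\Delta_m+\hat\sigma_m\Omega_0.$$

By the preceding proof, $\Omega_0=O_p(1)$ and $\hat\sigma_m\to\sigma>0$ in probability. □

The remaining material concerns the scope of the assumptions and is not used in the proofs above.

**Verification of Remark 3.1.** In case (a), take $\mu_m=\mu$. The numerator in $R_m(u)$ is $o((m+k)^{1-\gamma})$, uniformly in $k\ge1$ and $\|u\|\le1$. Since $\sqrt m\,g(m,k,\gamma)=k^\gamma(m+k)^{1-\gamma}$, we get $R_m(u)=o(\sqrt m)$ uniformly in $u$.

In case (b), put $s_j=2^j/m$ and apply Doob's $L^2$ inequality to each block $2^j\le k<2^{j+1}$. For $\|u\|\le1$,

$$ER_m(u)^2\le8K\sum_{j\ge0}\frac{s_j}{h(s_j)^2}\le8K\sum_{j\ge0}\min(s_j^{1-2\gamma},s_j^{-1}).$$

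The last sum is bounded by two geometric series, uniformly in $m$. Since $m/q\to\infty$, B4 follows. □

**Remark A.1 (no intercept).** Condition B3 was used only in (A.4). Suppose instead that $\|\Pi\mathbf 1\|^2/m\to\kappa$ and $\max_i|(\Pi\mathbf 1)_i|=o(\sqrt m)$. Lindeberg's theorem then gives $Z_m\xrightarrow{d}\sqrt\kappa Z$. By the same proof, $\Omega$ converges in distribution to the supremum in (3.2), with $W$ replaced by the continuous centered Gaussian process with covariance $\min(t,t')-(1-\kappa)tt'$.

**Remark A.2 (the unscaled criterion).** Let $\hat\beta$ minimize $\|Y-X\beta\|^2+\sum_jp_{\lambda_m}(\beta_j)$. Assume A1, $p=o(m)$, and $\lambda_m=O(1)$. Assume also A3, B3, and B4 with all $p$ columns in place of the $q$ active ones. Then (3.2) still holds under $H_0$.

To see this, let $v$ be the difference between $\hat\beta$ and the full least squares estimator. The penalty is $\lambda_m$-Lipschitz, so

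$$M_2m\|v\|^2\le\|Xv\|^2\le\lambda_m\sqrt p\,\|v\|.$$

Hence $\sqrt m\|v\|\to0$ and $\|Xv\|\to0$. Now repeat the proof of Theorem 3.1 with all $p$ columns and with $\delta+v$ in place of $\delta$. This error is $O_p(\sqrt{p/m})$, and $\hat\sigma_m$ remains consistent. The quantity $\sigma Z_m$ changes by at most $\|Xv\|+\sqrt m\|v\|\,\|\mu_m-\bar x\|\to0$, where $\bar x$ is the historical mean of the $x_i$.
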